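# The Asymptotic Bit Cost of Multi-Sensor Time-Delay Estimation for White Gaussian Signals via Folded Extremum Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by passive localization with many inexpensive devices, we study time-delay estimation (TDE) with $M$ remote sensors that share a broadcast channel, and a central unit that has its own sensor and only listens. The signal and noises are white Gaussian, the delays are integers, and all sensor pairs have the same signal-to-noise ratio, $\mathsf{SNR}$. For every $M$, every $\mathsf{SNR}$ and every interactive protocol, we prove that each transmitted bit conveys at most $M\,\mathsf{SNR}/(1+M\,\mathsf{SNR})$ bits about the delays. A scheme we call "folded extremum encoding", in which each sensor transmits once, attains this limit as the delay spread grows, provided that the delay prior satisfies a balance condition. The condition holds for independent uniform delays. It also holds for a source with a compactly supported density, in the plane with at least three distinct sensors, or in space with at least four sensors of which no three are collinear. The converse rests on a new multi-party information inequality.

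## 1. Introduction

A passive source is commonly localized from the differences between its times of arrival at several sensors. When the sensors are small wireless devices, the bits spent on estimating these delays are a principal cost, and compression designed for this task has long been studied [1, 2].

Weiss, Kochman and Wornell [3], building on the correlation estimator of Hadar and Shayevitz [4], proposed a particularly simple method for two sensors. In *extremum encoding*, one sensor sends the index of its largest sample, and the other searches for a peak near that index. The method has been extended to complex baseband signals [5] and to detection [6, 7], where the lack of a tight converse is noted in [7]. For more than two sensors, [8] gives Cramér–Rao bounds under rate-distortion-optimal compression.

These works analyze particular encoders. The application that motivated [3], an ad hoc network of many devices, raises a more basic question: how many bits must the network transmit in total, if the sensors may cooperate in any way? Additional sensors supply additional evidence, but collecting that evidence also costs bits.

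For one remote sensor, a sharp converse follows from the Gaussian strong data-processing inequality [9]. Hadar, Liu, Polyanskiy and Shayevitz [10] proved a sharp interactive version of that inequality for two parties. For many parties, lower bounds such as [11, 12] assume inputs that are independent given the unknown parameter. In TDE, all the information lies in the dependence between the inputs. To our knowledge, no sharp bound was known for this problem with three or more sensors.

### 1.1. Contributions

For white Gaussian signals, integer delays, equal noise levels and a central unit that does not transmit, our contributions are the following.

- *A converse for all protocols:* With $M$ remote sensors, each bit of information about the delays costs at least $1+1/(M\,\mathsf{SNR})$ transmitted bits. The bound is non-asymptotic, and allows any prior, observation length and number of rounds.
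- *A matching scheme:* Folded extremum encoding attains this cost asymptotically for all "balanced" priors, which include those of source localization in the plane and in space. At any fixed SNR, the cost per bit of delay entropy therefore tends to one as the number of sensors grows. It stays bounded away from one if the sensors cannot hear each other.
- *A multi-party information inequality:* Lemma 1 bounds the total information that a transcript reveals about the individual sensors by its entropy as seen by a listener. Its constant is optimal for every number of sensors and every SNR.

## 2. Problem Formulation

The central unit (sensor $0$) and the remote sensors $1,\dots,M$ observe

$$
r_j[n]=\sqrt{\rho}\,x[n-d_j]+\sqrt{1-\rho}\,z_j[n],\qquad j=0,\dots,M, \tag{1}
$$

where

- $x,z_0,\dots,z_M$ are independent sequences of iid $\mathcal N(0,1)$ variables;
- $\rho\in(0,1)$ is the known correlation coefficient between aligned samples of any two sensors, and $\mathsf{SNR}\triangleq\rho^2/(1-\rho^2)$, as in [3]; and
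- $d_0=0$, and $\mathbf d=(d_1,\dots,d_M)\in\{-d_{\max},\dots,d_{\max}\}^M$ is random, independent of the signal and the noises, with entropy $H_{\mathbf d}$.

For $M=1$, this is the model of [3]. We write $\log$ for the base-2 logarithm.

In a *$k$-bit protocol*, the remote sensors broadcast at most $k$ bits in total, one at a time. The previous bits determine which sensor speaks next and when the protocol ends. Each bit is a measurable function of the previous bits and of finitely many samples of the speaker's signal. Shared randomness, independent of (1), is allowed. The central unit computes an estimate $\widehat{\mathbf d}$ from $r_0$ and the transcript $\Pi$, and its error probability is $\epsilon\triangleq\mathbb P(\widehat{\mathbf d}\ne\mathbf d)$.

For asymptotic statements we fix $M$ and $\rho$, and consider a sequence of priors $P$, indexed by $L\to\infty$, with $H_{\mathbf d}\to\infty$ and $\log d_{\max}=O(H_{\mathbf d})$. A subspace of $\mathbb R^M$ is *rational* if it is spanned by integer vectors. We call the sequence *balanced* if, for every rational subspace $W\neq\{0\}$ and every $\delta>0$,

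$$
\log\frac{P(\mathbf d+W)}{P(\mathbf d)}\le(1+\delta)\,\frac{\dim W}{M}\,H_{\mathbf d} \tag{2}
$$

with probability tending to one. Informally, no rational subspace holds more than its proportional share of the uncertainty.

**Proposition 1.** *The following sequences of priors are balanced.*

*(a) Independent delays: $\mathbf d$ is uniform on $\{-L,\dots,L\}^M$.*

*(b) Localization in $\mathbb R^\nu$, $\nu\in\{2,3\}$, with $M\ge\nu$: the sensor positions $s_0,\dots,s_M$ are distinct, and no three are collinear if $\nu=3$. The source position $p$ has a fixed density with bounded support, and*

$$
d_j=\big\lfloor L\,(\|p-s_j\|-\|p-s_0\|)\big\rfloor .
$$

*In this case $H_{\mathbf d}=(\nu+o(1))\log L$.*

The proof is in Section 4.2. In (b), $L$ is the sampling rate divided by the propagation speed. The signals depend on $p$ only through $\mathbf d$, so a central unit that recovers $\mathbf d$ can localize at least as well as one that holds all the raw data.

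## 3. A Joint Compression-Estimation Scheme

The scheme has integer parameters $q,b,B,T$, and a small $\delta>0$ with $1/\delta\in\mathbb N$. It consists of $T$ independent repetitions of one measurement. Each repetition uses a shared frequency $\omega$, uniform on $[0,1)$, and $2^b$ blocks of $B$ samples, starting at times $n_1,\dots,n_{2^b}$. All blocks, in all repetitions, are separated by gaps of $2d_{\max}$ samples.

**Folding:** For a phase $\varphi$, let

$$
S_\varphi\triangleq\{0\le n<B:\ (\omega n-\varphi)\bmod 1\in[0,1/q)\},
$$

and define the folded samples

$$
X_j(a,\varphi)\triangleq|S_\varphi|^{-1/2}\sum_{n\in S_\varphi}r_j[n_a+n],
$$

with the value zero if $S_\varphi$ is empty.

**Extremum Encoding:** Sensor 1 broadcasts the $b$-bit index

$$
a^*\triangleq\arg\max_{1\le a\le 2^b}X_1(a,0).
$$

**Maximum-Index-Based Phase Estimation:** Every other sensor, including the central one, computes

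$$
\widehat\varphi_j\triangleq\arg\max_{\varphi}X_j(a^*,\varphi),
$$

where $\varphi$ ranges over the $q/\delta$ multiples of $\delta/q$ in $[0,1)$. Sensors $2,\dots,M$ transmit their estimates, and we set $\widehat\varphi_1\triangleq0$.

**Delay Estimation:** Let $|\cdot|_{\mathbb T}$ be the distance to the nearest integer. A candidate $\mathbf d'$ *agrees* with a repetition if

$$
|\widehat\varphi_j-\widehat\varphi_0-\omega d'_j|_{\mathbb T}<2/q,\qquad j=1,\dots,M. \tag{3}
$$

The central unit outputs a candidate that agrees with the largest number of repetitions. It searches a typical set $\mathcal T$, specified in Section 4.1.

Sensor 1 can send all $T$ indices together, after which each other remote sensor sends one message. The total number of bits is

$$
k=T\big(b+(M-1)\lceil\log(q/\delta)\rceil\big). \tag{4}
$$

### 3.1. Interpretation of the Scheme

A broadcast extremum acts as a pulse that every sensor can detect. A $b$-bit index lets each listener distinguish about $2^{\rho^2b}$ arrival times. Without folding, the pulse must be strong enough for a listener to resolve its entire delay on its own.

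Folding turns the pulse into a periodic pulse train. Each listener now measures only its delay modulo the period, to about $\log q\approx\rho^2 b$ bits. Under a balanced prior, the residues of different listeners are essentially non-redundant, even when many sensors observe a source with only two degrees of freedom.

One repetition thus yields about $M\log q$ bits of information. It costs about $\rho^{-2}\log q$ bits for the index and $(M-1)\log q$ bits for the reports. The ratio is

$$
\frac{\rho^{-2}+M-1}{M}=1+\frac1{M\,\mathsf{SNR}} . \tag{5}
$$

Folding is a standard tool for detecting pulse trains [13] and finding shifts [14]. Recovering a position from wrapped phases is familiar from satellite navigation [15]. Condition (2) is analogous to the subspace obstructions in Diophantine approximation on matrices [16].

### 3.2. Computational Complexity

In the analysis below, $q$ and $b$ do not grow with $L$, while $B=O(d_{\max})$ and $T=O(H_{\mathbf d})$. Each sensor therefore uses $O(d_{\max}H_{\mathbf d})$ samples, and as many operations, to produce its indices or phases. The final search takes $O(|\mathcal T|H_{\mathbf d})$ operations. The implied constants depend on $M$, $\rho$ and the permitted gap to (5), and may be large.

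## 4. Performance Analysis

Our main result states that (5) is achieved, and that no protocol does better.

**Theorem 1 (Bit cost lower and upper bounds).** *Consider model (1) with any $M\ge1$ and $\rho\in(0,1)$.*

*(a) For every prior and every $k$-bit protocol,*

$$
I(\mathbf d;\widehat{\mathbf d})\le\frac{M\,\mathsf{SNR}}{1+M\,\mathsf{SNR}}\,k, \tag{6}
$$

*and consequently*

$$
k\ge\Big(1+\frac1{M\,\mathsf{SNR}}\Big)\big(H_{\mathbf d}-1-\epsilon M\log(2d_{\max}+1)\big). \tag{7}
$$

*(b) For every balanced sequence of priors and every $\zeta>0$, the parameters of the scheme in Section 3 can be chosen so that $\epsilon\to0$ and, for all large $L$,*

$$
k\le\Big(1+\frac1{M\,\mathsf{SNR}}+\zeta\Big)H_{\mathbf d}.
$$

Together with Proposition 1, this gives the following.

**Corollary 1 (Bit cost of localization).** *In the setting of Proposition 1(b), the least number of bits that allows $\epsilon\to0$ is*

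$$
\Big(1+\frac1{M\,\mathsf{SNR}}+o(1)\Big)\,\nu\log L .
$$

*For the independent delays of Proposition 1(a), it is $(M+\mathsf{SNR}^{-1}+o(1))\log L$.*

Since $\nu\log L$ bits are needed merely to write down the position, the overhead due to noise vanishes as $M$ grows. In the scheme, the remote sensors overhear just one message, and by Theorem 1 further interaction brings no first-order gain. Without overhearing, the overhead does not vanish.

**Proposition 2 (No overhearing).** *Suppose that each remote sensor $j$ sends a $k_j$-bit message that depends only on $r_j$ and the shared randomness, with $\sum_jk_j\le k$. Then $I(\mathbf d;\widehat{\mathbf d})\le\rho k$ for every $M$.*

For example, let $\rho=0.1$. The cost per bit of delay entropy is $100$ with one remote sensor, and $2$ with $99$ remote sensors and a balanced prior. Without overhearing, it is at least $10$ for any number of sensors.

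### 4.1. Proof of Theorem 1

We use three lemmas. The first two concern aligned signals: $r_0,\dots,r_M\in\mathbb R^n$ are $n$ samples of (1) with all delays equal to zero, and $\mathbf r\triangleq(r_1,\dots,r_M)$.

Call a measurable function $\Pi=\Pi(\mathbf r)$ with finitely many values *rectangular* if each set $\{\Pi=\pi\}$ is a product $A_1(\pi)\times\cdots\times A_M(\pi)$. The transcript of a deterministic protocol is rectangular, since each bit restricts only the input of its speaker. We discard values $\pi$ of probability zero.

**Lemma 1.** *For every $n$ and every rectangular $\Pi$,*

$$
\sum_{j=1}^M I(\Pi;r_j)\le(1+M\,\mathsf{SNR})\,H(\Pi\mid r_0). \tag{8}
$$

To prove it, we regard the conditional entropy of $\Pi$ as a function of a residual covariance matrix. The covariance of $\mathbf r$ is $\Sigma\otimes I_n$, where

$$
\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^{\mathsf T}.
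$$

For $0\preceq K\preceq\Sigma$, write $\mathbf r=U+Z$, with $U$ and $Z$ independent centered Gaussian vectors of covariances $(\Sigma-K)\otimes I_n$ and $K\otimes I_n$. Measuring entropy in nats, set

$$
\mathcal H(K)\triangleq H(\Pi\mid U),\qquad p_K(\pi|u)\triangleq\mathbb P(\Pi(u+Z)=\pi).
$$

If $Y$ is any collection of the vectors $x,r_0,\dots,r_M$, then $H(\Pi|Y)=\mathcal H(\operatorname{Cov}(\mathbf r|Y))$, with covariances taken per sample. This follows by choosing $U=\mathbb E[\mathbf r|Y]$.

For $K\succ0$, the function $p_K$ is positive and smooth in $u$. Define the positive semidefinite $M\times M$ matrix

$$
J(K)_{ij}\triangleq\tfrac12\,\mathbb E\big[\nabla_i\ln p_K(\Pi|U)\cdot\nabla_j\ln p_K(\Pi|U)\big],
$$

where $\nabla_i$ is the gradient in $u_i\in\mathbb R^n$. We write $\langle A,B\rangle\triangleq\operatorname{tr}(AB)$. An index $j$ is *decoupled* in a symmetric matrix if row $j$ vanishes off the diagonal.

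**Lemma 2.** *Let $\Pi$ be rectangular.*

*(i) $\mathcal H$ is continuous on $\{0\preceq K\preceq\Sigma\}$. Along a line segment of positive definite matrices $K_t$ in this set,*

$$
\tfrac{d}{dt}\mathcal H(K_t)=\langle J(K_t),\dot K_t\rangle.
$$

*(ii) If $\Sigma\succeq K\succeq K'\succ0$, then $J(K)\preceq J(K')$.*

*(iii) If $j$ is decoupled in $K\succ0$, then $j$ is decoupled in $J(K)$, and $J(K)_{jj}=\phi_j(K_{jj})$ for a function $\phi_j$ of $K_{jj}$ alone.*

Parts (i) and (ii) are forms of de Bruijn's identity and of data processing for Fisher information [17]. The vanishing of cross terms in (iii) is the mechanism used for blackboard protocols in [12].

The third lemma is used for achievability.

**Lemma 3.** *Let $q$ be a multiple of $8$ and let $v\in\mathbb Z^M\setminus\{0\}$. Let $W_q(v)$ be the orthogonal complement of $\{h\in\mathbb Z^M:\|h\|_\infty<q/8,\ h\cdot v=0\}$. For $\omega$ uniform on $[0,1)$,*

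$$
\mathbb P\Big(\max_j|\omega v_j|_{\mathbb T}<4/q\Big)\le 24^M q^{-\dim W_q(v)} .
$$

*Proof of Lemma 2:* (i) Let $f$ be a Lipschitz function with values in $[0,1]$ that approximates the indicator of $\{\Pi=\pi\}$ in $L^1$ under the law of $\mathbf r$. Then $\mathbb E[f(\mathbf r)|U]$ approximates $p_K(\pi|U)$ in $L^1$, uniformly in $K$. The law of $\mathbb E[f(\mathbf r)|U]$ depends continuously on $K$. Since $\psi(p)\triangleq-p\ln p$ is uniformly continuous on $[0,1]$, the function $\mathcal H(K)=\sum_\pi\mathbb E\,\psi(p_K(\pi|U))$ is a uniform limit of continuous functions.

For the derivative, let $p=p_{K_t}(\pi|\cdot)$ and $\mathcal L=\frac12\sum_{i,j}\dot K_{ij}\nabla_i\cdot\nabla_j$. Then $\partial_tp=\mathcal Lp$, while the covariance of $U$ has derivative $-\dot K\otimes I_n$. Gaussian integration by parts gives

$$
\frac d{dt}\,\mathbb E\,\psi(p(U))=\mathbb E\big[\psi'(p)\mathcal Lp-\mathcal L\psi(p)\big]=\frac12\sum_{i,j}\dot K_{ij}\,\mathbb E\,\frac{\nabla_ip\cdot\nabla_jp}{p}.
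$$

All integrands are bounded, because by Cauchy–Schwarz the first and second derivatives of $p$ are $O(\sqrt p)$, locally uniformly in $t$. Summing over $\pi$ proves (i).

(ii) Let $U'$ be $U$ plus independent Gaussian noise of covariance $(K-K')\otimes I_n$. Differentiating the convolution that expresses $p_K$ in terms of $p_{K'}$ gives

$$
\nabla\ln p_K(\Pi|U)=\mathbb E\big[\nabla\ln p_{K'}(\Pi|U')\,\big|\,U,\Pi\big].
$$

The claim follows from Jensen's inequality.

(iii) Here $Z_j$ is independent of the other components of $Z$. By rectangularity, $p_K(\pi|u)=\alpha_\pi(u_j)\beta_\pi(u_{-j})$, where $\alpha_\pi(u_j)=\mathbb P(u_j+Z_j\in A_j(\pi))$ and $u_{-j}\triangleq(u_i)_{i\ne j}$. For $i\ne j$, therefore,

$$
\sum_\pi\frac{\nabla_ip_K\cdot\nabla_jp_K}{p_K}=\sum_\pi\nabla_i\beta_\pi\cdot\nabla_j\alpha_\pi=\nabla_i\cdot\nabla_j\sum_\pi p_K(\pi|u)=0 .
$$

Also, $J(K)_{jj}=\frac12\mathbb E\|\nabla\ln\alpha_\Pi(U_j)\|^2$. Both $\alpha_\pi$ and the joint law of $(U_j,\mathbf r)$ depend on $K$ only through $K_{jj}$. $\blacksquare$

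*Proof of Lemma 1:* We first subtract from $\mathcal H$ a linear function for which (8) holds with equality. We then bound the remainder by comparing line segments in the cone of covariance matrices.

**Step 1: Notation.** Let

$$
\theta\triangleq(M-1)\rho,\qquad\lambda\triangleq(M-1)\rho^2,\qquad\eta\triangleq\frac{\lambda}{1-\rho+\theta},
$$

so that

$$
1-\eta=\frac{(1-\rho)(1+\theta)}{1-\rho+\theta},\qquad \rho-\eta=\frac{\rho(1-\rho)}{1-\rho+\theta},\qquad 1+M\,\mathsf{SNR}=\frac{1+\lambda}{1-\rho^2}. \tag{9}
$$

Let $e_j$ be the $j$th unit vector, let $\mathbf 1_{-j}\triangleq\mathbf 1-e_j$, and let $\sigma_j\triangleq e_j+\rho\mathbf 1_{-j}$ be column $j$ of $\Sigma$. We use the conditional covariances

$$
\begin{aligned}
V&\triangleq\operatorname{Cov}(\mathbf r\,|\,x)=(1-\rho)I,\\
V_j&\triangleq\operatorname{Cov}(\mathbf r\,|\,x,r_j)=V-(1-\rho)e_je_j^{\mathsf T},\\
C_j&\triangleq\operatorname{Cov}(\mathbf r\,|\,r_j)=\Sigma-\sigma_j\sigma_j^{\mathsf T}=V_j+\rho(1-\rho)\mathbf 1_{-j}\mathbf 1_{-j}^{\mathsf T},\\
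E_j&\triangleq\operatorname{Cov}(\mathbf r\,|\,\mathbf r_{-j})=(1-\eta)e_je_j^{\mathsf T}
\end{aligned}
$$

for $1\le j\le M$, and

$$
C_0\triangleq\operatorname{Cov}(\mathbf r\,|\,r_0)=\rho V+(1-\rho)\Sigma .
$$

Set $c_j\triangleq\int_0^1\phi_j(t(1-\rho))\,dt$. These numbers are finite, since $(1-\rho)\sum_jc_j=\mathcal H(V)$ by Lemma 2 and $\mathcal H(0)=0$. Define

$$
G(K)\triangleq\sum_jc_jK_{jj}-\mathcal H(K),
$$

$$
D[K,K']\triangleq\operatorname{diag}(c_1,\dots,c_M)-\int_0^1J\big(tK+(1-t)K'\big)\,dt .
$$

We use only pairs with $K\succeq V$, and the pairs $(E_j,V_j)$. For these, $tK+(1-t)K'$ dominates a diagonal matrix whose entries are $t(1-\rho)$ or $(1-t)(1-\rho)$, so the integral converges by Lemma 2(ii) and (iii). Lemma 2 yields three rules:

- (R1) $G(K)-G(K')=\langle D[K,K'],K-K'\rangle$.
- (R2) $D[K,K']$ is nondecreasing in each argument, in the semidefinite order.
- (R3) If $i$ is decoupled in both $K$ and $K'$, it is decoupled in $D[K,K']$. If also $\{K_{ii},K'_{ii}\}=\{0,1-\rho\}$, then the whole of row $i$ of $D[K,K']$ vanishes.

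In particular $D[V,0]=0$, and hence $G(V)=G(0)=0$. Applying (R1) and (R3) to $(V,V_j)$ gives $G(V_j)=0$.

**Step 2: Reduction.** Let

$$
F\triangleq G(\Sigma),\qquad f_j\triangleq F-G(C_j)=\sigma_j^{\mathsf T}D[\Sigma,C_j]\,\sigma_j .
$$

Since $D[\Sigma,0]\succeq D[V,0]=0$, we have $F\ge0$. Using $I(\Pi;r_j)=\mathcal H(\Sigma)-\mathcal H(C_j)$ and $\sum_j\Sigma_{ij}^2=1+\lambda$,

$$
\sum_jI(\Pi;r_j)=(1+\lambda)\sum_jc_j-\sum_jf_j .
$$

By Lemma 2(i) and (ii), $G$ is convex on the segment from $V$ to $\Sigma$, because $\Sigma-V\succeq0$. Thus $G(C_0)\le(1-\rho)F$, and

$$
H(\Pi|r_0)=\mathcal H(C_0)\ge(1-\rho^2)\sum_jc_j-(1-\rho)F .
$$

By (9), it now suffices to prove

$$
\sum_jf_j\ge\frac{1+\lambda}{1+\rho}\,F. \tag{10}
$$

For $M=1$ this holds because $C_1=0$ and $f_1=F$. Assume from now on that $M\ge2$.

**Step 3: The case $M\rho\ge1$.** By (R3), row $j$ of $D[V,C_j]$ vanishes. Hence (R1) gives

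$$
G(C_j)=\rho(1-\rho)\,\mathbf 1_{-j}^{\mathsf T}D[V,C_j]\,\mathbf 1_{-j}.
$$

By (R2),

$$
f_j\ge\sigma_j^{\mathsf T}D[V,C_j]\,\sigma_j=\frac{\rho}{1-\rho}\,G(C_j)=\frac\rho{1-\rho}\,(F-f_j),
$$

that is, $f_j\ge\rho F$. Since $M\rho(1+\rho)\ge1+M\rho^2\ge1+\lambda$, we obtain (10).

**Step 4: The case $M\rho<1$.** Let $g_j\triangleq G(E_j)$. We prove two inequalities that involve $g_j$ and then eliminate it.

First, by (R3), only the $(j,j)$ entry of $D[E_j,V_j]$ can be nonzero. By (R1), that entry equals $g_j/(1-\eta)$. Since $\Sigma\succeq E_j$ and $C_j\succeq V_j$, (R2) gives

$$
f_j\ge\frac{g_j}{1-\eta}. \tag{11}
$$

Second, define

$$
R_j\triangleq\sum_{i\ne j}\sigma_i\sigma_i^{\mathsf T}-(1-\rho)(\Sigma-E_j).
$$

Let $A$ be the matrix with columns $\sigma_i$, $i\neq j$, and let $\Sigma'\succeq(1-\rho)I$ be the covariance of $\mathbf r_{-j}$. Then $\Sigma-E_j=A\Sigma'^{-1}A^{\mathsf T}$, so

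$$
R_j=A\big(I-(1-\rho)\Sigma'^{-1}\big)A^{\mathsf T}\succeq0,\qquad (R_j)_{jj}=\lambda-(1-\rho)\eta=\theta\eta .
$$

By (R3), only the $(j,j)$ entry of $D[V,E_j]$ can be nonzero. By (R1), that entry equals $g_j/(\rho-\eta)$. Since $C_i\succeq E_j$ for $i\ne j$,

$$
\begin{aligned}
\sum_{i\ne j}f_i&\ge\Big\langle D[\Sigma,E_j],\ \sum_{i\ne j}\sigma_i\sigma_i^{\mathsf T}\Big\rangle\\
&=(1-\rho)(F-g_j)+\langle D[\Sigma,E_j],R_j\rangle\\
&\ge(1-\rho)(F-g_j)+\langle D[V,E_j],R_j\rangle\\
&=(1-\rho)F-\kappa g_j,
\end{aligned} \tag{12}
$$

where both inequalities use (R2), and, by (9),

$$
\kappa\triangleq1-\rho-\frac{\theta\eta}{\rho-\eta}=\frac{(1-\rho)^2-\theta^2}{1-\rho},\qquad \kappa(1-\eta)=(1-M\rho)(1+\theta)>0 .
$$

As $\kappa>0$, we may substitute (11) in (12). Summing over $j$, and using $M-1+(1-M\rho)(1+\theta)=M-M\lambda-\rho>0$, gives

$$
\sum_jf_j\ge\frac{M(1-\rho)}{M-M\lambda-\rho}\,F .
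$$

Finally, since $M\rho<1$,

$$
(1+\lambda)(M-M\lambda-\rho)=M(1-\lambda^2)-\rho(1+\lambda)\le M-\rho\le M(1-\rho^2),
$$

and (10) follows. $\blacksquare$

Along the segments $(V,C_j)$ and $(E_j,V_j)$, one residual variance grows while another shrinks. This is a continuous analogue of the conditioning used in two-party tensorization arguments such as that of [10]. The first comparison in (12) is in the spirit of heat-flow proofs of entropic Brascamp–Lieb inequalities [18].

*Proof of Lemma 3:* Let $\ell=q/8$ and

$$
\Phi(\alpha)\triangleq\Big|\frac1\ell\sum_{h=0}^{\ell-1}e^{2\pi ih\alpha}\Big|^2.
$$

For $|\alpha|_{\mathbb T}\le1/(2\ell)=4/q$ we have $\Phi(\alpha)\ge4/\pi^2>1/3$. The Fourier coefficients of $\Phi$ lie in $[0,1/\ell]$ and vanish for $|h|\ge\ell$. The probability in question is therefore at most

$$
3^M\,\mathbb E\prod_j\Phi(\omega v_j)\le(24/q)^M\,\#\{h\in\mathbb Z^M:\|h\|_\infty<\ell,\ h\cdot v=0\}.
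$$

These vectors $h$ lie in a subspace of dimension $M-\dim W_q(v)$, which projects injectively onto some set of that many coordinates. Their number is thus at most $q^{M-\dim W_q(v)}$. $\blacksquare$

*Proof of Theorem 1:* We begin with the lower bound. By conditioning on the shared randomness, we may assume that the protocol is deterministic. Let $\gamma$ be the law of a standard white Gaussian sequence, and let

$$
Q(\pi)\triangleq\prod_{j=1}^M\gamma(A_j(\pi)).
$$

This is a probability distribution, namely the law of the transcript when the sensors' signals are independent.

Fix $\mathbf d=d$. Given $\Pi=\pi$, the signal $r_j$ lies in $A_j(\pi)$, so the relative entropy of its conditional law with respect to $\gamma$ is at least $\log(1/\gamma(A_j(\pi)))$. Advancing each signal by its delay preserves rectangularity. It also places us in the setting of Lemma 1, on a finite window containing all the samples used; samples of $r_0$ outside that window are independent of the rest. Hence

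$$
\mathbb E\Big[\log\frac1{Q(\Pi)}\,\Big|\,\mathbf d=d\Big]\le\sum_jI(\Pi;r_j\,|\,\mathbf d=d)\le(1+M\,\mathsf{SNR})\,H(\Pi\,|\,r_0,\mathbf d=d).
$$

Averaging over $d$ and using $H(\Pi)\le\mathbb E\log(1/Q(\Pi))$, we obtain

$$
H(\Pi)\le(1+M\,\mathsf{SNR})\,H(\Pi|r_0,\mathbf d).
$$

Since $r_0$ is independent of $\mathbf d$,

$$
I(\mathbf d;\widehat{\mathbf d})\le I(\mathbf d;\Pi|r_0)\le H(\Pi)-H(\Pi|r_0,\mathbf d)\le\frac{M\,\mathsf{SNR}}{1+M\,\mathsf{SNR}}\,H(\Pi). \tag{13}
$$

Now $H(\Pi)\le k$ gives (6), and Fano's inequality gives (7).

We turn to the upper bound. Fix $\delta<1/10$, and let $q$ be a large multiple of $8$ with $q^\delta\ge2\cdot24^M$. Set

$$
b=\Big\lceil\frac{\log(q/\delta)}{(1-6\delta)^2\rho^2}\Big\rceil,\qquad T=\Big\lceil\frac{(1+2\delta)H_{\mathbf d}}{(1-3\delta)M\log q}\Big\rceil .
$$

Call $\omega$ *good* if every arc $\mathcal I$ of the circle $\mathbb R/\mathbb Z$ contains between $(|\mathcal I|-\delta/q)B$ and $(|\mathcal I|+\delta/q)B$ of the points $\omega n$, $0\le n<B$. By Weyl's equidistribution theorem, every irrational $\omega$ is good for all large $B$. Hence there is $B_0=B_0(q,\delta)$ such that $\mathbb P(\omega\text{ is good})\ge1-\delta/4$ whenever $B\ge B_0$. Take $B=\max\{B_0,\,2qd_{\max}/\delta\}$.

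*One repetition.* Fix $\mathbf d$, a good $\omega$ and a sensor $j\ne1$. Let $\tau=d_j-d_1$, so that $|\tau|\le\delta B/q$. The folded samples are jointly Gaussian with unit variance, and are independent across blocks. The correlation between $X_1(a,0)$ and $X_j(a,\varphi)$ is

$$
\rho_\varphi=\rho\,\frac{|(S_0+\tau)\cap S_\varphi|}{\sqrt{|S_0||S_\varphi|}} .
$$

If $|\varphi-\omega\tau|_{\mathbb T}\ge1/q$, the intersection is empty and $\rho_\varphi=0$.

For the grid phase $\varphi^*$ nearest to $\omega\tau$, the two arcs overlap in length at least $(1-\delta)/q$. This overlap contains at least $(1-2\delta)B/q$ of the points, and at most $|\tau|$ of them are lost at the edge of the block. Therefore

$$
\rho_{\varphi^*}\ge\rho\,\frac{1-3\delta}{1+\delta}\ge(1-4\delta)\rho.
$$

Let $\xi=X_1(a^*,0)$ and $u=\sqrt{2\ln(q/\delta)}$. Given all the values $X_1(a,0)$, the variable $X_j(a^*,\varphi)$ is Gaussian with mean $\rho_\varphi\xi$ and variance at most one. As $q\to\infty$, the following hold with probability tending to one, uniformly in $\mathbf d$, $B$ and good $\omega$:

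- $\xi\ge(1-\delta)\sqrt{2b\ln2}$, since $\xi$ is the maximum of $2^b$ independent standard normal variables. This implies $\rho_{\varphi^*}\xi\ge\frac{1-5\delta}{1-6\delta}\,u\ge(1+\delta)u$.
- $X_j(a^*,\varphi^*)>u$, since $\delta u\to\infty$.
- $X_j(a^*,\varphi)\le u$ for every grid phase with $\rho_\varphi=0$. By the union bound, this fails with probability at most $(q/\delta)e^{-u^2/2}/(u\sqrt{2\pi})=1/(u\sqrt{2\pi})$.

On these events $|\widehat\varphi_j-\omega(d_j-d_1)|_{\mathbb T}<1/q$. If this holds for every $j\neq1$, then $\mathbf d$ satisfies (3). For large $q$, the true vector therefore agrees with each repetition with probability at least $1-\delta/2$. The repetitions are independent given $\mathbf d$. By Hoeffding's inequality, $\mathbf d$ agrees with at least $(1-\delta)T$ of them with probability tending to one as $L\to\infty$.

*Wrong candidates.* For fixed $q$, the subspaces $W_q(v)$ form a finite family $\mathcal W$ of rational subspaces. They are nonzero, since $v\in W_q(v)$. Let $\mathcal T$ be the set of vectors in the support of $P$ that satisfy (2) for all $W\in\mathcal W$. Then $\mathbb P(\mathbf d\in\mathcal T)\to1$. By (2), every coset of $W\in\mathcal W$ contains at most $2^{(1+\delta)wH_{\mathbf d}/M}$ points of $\mathcal T$, where $w=\dim W$.

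Suppose that $\mathbf d\in\mathcal T$ agrees with at least $(1-\delta)T$ repetitions, and that the output is $\mathbf d+v$ with $v\neq0$. Then both vectors agree with at least $(1-2\delta)T$ common repetitions, in each of which $\max_j|\omega v_j|_{\mathbb T}<4/q$. For a given $v$ with $\dim W_q(v)=w$, Lemma 3 bounds the probability of this event by

$$
2^T\big(24^Mq^{-w}\big)^{(1-2\delta)T}\le q^{-w(1-3\delta)T}\le2^{-(1+2\delta)wH_{\mathbf d}/M}.
$$

Grouping the candidates according to $W_q(v)$, the union bound gives a total of at most $|\mathcal W|\,2^{-\delta H_{\mathbf d}/M}\to0$. Hence $\epsilon\to0$.

*Number of bits.* By (4),

$$
\lim_{L\to\infty}\frac k{H_{\mathbf d}}=\frac{1+2\delta}{1-3\delta}\cdot\frac{b+(M-1)\lceil\log(q/\delta)\rceil}{M\log q}.
$$

Choosing first $\delta$ small and then $q$ large brings this within $\zeta/2$ of (5). $\blacksquare$

Part (b) also shows that the constant in Lemma 1 is optimal for every $M$ and $\rho$. A smaller constant would improve (13) beyond what the scheme achieves.

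*Proof of Proposition 2:* Again fix the shared randomness. The messages $\Pi_1,\dots,\Pi_M$ and the signal $r_0$ are independent given $(x,\mathbf d)$. The first two inequalities in (13) thus give

$$
I(\mathbf d;\widehat{\mathbf d})\le\sum_j\big[H(\Pi_j)-H(\Pi_j|x,\mathbf d)\big].
$$

Each $\Pi_j$ is independent of $\mathbf d$. Lemma 1 with one sensor and correlation $\sqrt\rho$, which is the inequality of [9], gives $H(\Pi_j|x,\mathbf d)\ge(1-\rho)H(\Pi_j)$. The sum is therefore at most $\rho k$. $\blacksquare$

### 4.2. Proof of Proposition 1

For (a), a coset of a $w$-dimensional subspace projects injectively onto some $w$ coordinates. It therefore contains at most $(2L+1)^w$ points of the cube, which gives (2).

For (b), let $\Delta(p)\triangleq(\|p-s_j\|-\|p-s_0\|)_{j=1}^M$. We first show that *if $\Gamma$ is an $\ell\times M$ matrix of rank $\ell\le\nu$, then $\Gamma\Delta(p)$ has a density on $\mathbb R^\ell$.*

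Write $\Gamma\Delta(p)=\widetilde\Gamma\,(\|p-s_j\|)_{j=0}^M$, where $\widetilde\Gamma$ also has rank $\ell$. The wedge product of the gradients of the $\ell$ components is

$$
\sum_{S\subseteq\{0,\dots,M\},\ |S|=\ell}\det(\widetilde\Gamma_S)\,\frac{\bigwedge_{j\in S}(p-s_j)}{\prod_{j\in S}\|p-s_j\|}, \tag{14}
$$

where $\widetilde\Gamma_S$ consists of the columns indexed by $S$.

Since $\nu\ge2$, the polynomials $\|p-s_j\|^2$ are irreducible over $\mathbb R$, and no two are proportional. Hence no nonempty product of distinct ones is the square of a rational function. By the standard theory of multiquadratic extensions [19, Ch. VI, §8], the products $\prod_{j\in S}\|p-s_j\|$ are linearly independent over the field of rational functions of $p$. So are their reciprocals.

Thus (14) can vanish identically only if each of its terms does. However, $\det\widetilde\Gamma_S\neq0$ for some $S$. By assumption the points $s_j$, $j\in S$, are affinely independent, so $\bigwedge_{j\in S}(p-s_j)\ne0$ whenever $p$ is outside their affine hull. It follows that (14) is a nonzero real-analytic function on the connected set $\mathbb R^\nu\setminus\{s_0,\dots,s_M\}$. The map $\Gamma\Delta$ is therefore a submersion almost everywhere, and $\Gamma\Delta(p)$ has a density.

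Now fix $\beta>0$. Since $\Delta$ is Lipschitz and $p$ is bounded, $\mathbf d$ takes $O(L^\nu)$ values. Hence $H_{\mathbf d}\le\nu\log L+O(1)$ and, with probability tending to one,

$$
P(\mathbf d)\ge L^{-\nu-\beta}. \tag{15}
$$

Let $W$ be a rational subspace of dimension $w\geq 0$, and let $\ell=\min\{\nu,M-w\}$. Take $\Gamma$ with $\ell$ linearly independent rows in $W^\perp$. If a position $p'$ produces a delay vector in $\mathbf d+W$, then $\|\Gamma\Delta(p')-\Gamma\Delta(p)\|=O(1/L)$. By the Lebesgue differentiation theorem, for almost every $p$ the probability of such $p'$ is $O(L^{-\ell})$, with a constant depending on $p$. So, with probability tending to one,

$$
P(\mathbf d+W)\le L^{-\ell+\beta}. \tag{16}
$$

This is trivially true when $\ell=0$.

Taking $W=\{0\}$ in (16) shows that $H_{\mathbf d}=(\nu+o(1))\log L$, and in particular $\log d_{\max}=O(H_{\mathbf d})$. For $w\ge1$, (15) and (16) bound the left side of (2) by $(\nu-\ell+2\beta)\log L$. Since $\nu\le M$,

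$$
\nu-\ell=\max\{0,\ \nu-M+w\}\le\nu w/M .
$$

Choosing $\beta$ small enough proves (2). $\blacksquare$

## 5. Concluding Remarks

For white Gaussian signals, equal noise levels and balanced priors, a network of $M$ remote sensors needs asymptotically $1+1/(M\,\mathsf{SNR})$ transmitted bits per bit of delay entropy. This cost is attained by broadcasting extrema of a folded signal and collecting one short report from each other remote sensor. No interactive protocol improves on it.

The result concerns the first-order cost at vanishing error probability, and does not determine the best error exponent. It also leaves open the exact cost for unequal noise levels, for a central unit that may transmit, and for unbalanced priors, to which only the lower bound is shown to apply.
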